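# Worst-Case Optimal Consequence-Based Reasoning for $\mathcal{SROIQ}$ with Binary Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Consequence-based calculi decide subsumption in description logics (DLs) by saturating sets of clauses arranged in a graph. The known calculi that combine disjunction, inverse roles and counting give a name to each counted successor. They are therefore optimal only for numbers written in unary, and they lose optimality when nominals are added. We present a calculus without either limitation. It replaces equality reasoning by a rule that extracts clauses from unsolvable integer programs, and it handles nominals by one nondeterministic choice made before saturation. With numbers in binary and a suitable expansion strategy, it decides non-subsumption in $\mathcal{ALCHOIQ}$, extended with self restrictions and disjoint roles, in nondeterministic exponential time. It runs in deterministic exponential time for $\mathcal{ALCHIQ}$, $\mathcal{ALCHOQ}$ and $\mathcal{ALCHOI}$, and in polynomial time for $\mathcal{ELH}$. After the usual elimination of role chains, it is also worst-case optimal for $\mathcal{SROIQ}$.

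## 1 Introduction

*Description logics* (DLs) are languages for writing *ontologies*, which describe a domain in terms of *concepts* and *roles*. Their central reasoning task is *subsumption*: deciding whether the ontology forces one concept to be contained in another. The DL $\mathcal{SROIQ}$, which underlies OWL 2 DL, offers disjunction, inverse roles, number restrictions and *nominals*, that is, concepts with exactly one instance.

*Consequence-based calculi* solve this task by deriving clauses inside *contexts*, each of which stands for many elements of a model. They originate in the algorithm for $\mathcal{EL}$ by Baader, Brandt, and Lutz (2005), which was extended to Horn-$\mathcal{SHIQ}$ (Kazakov 2009) and to $\mathcal{ALCI}$ (Simančík, Motik, and Horrocks 2014). Bate et al. (2016; 2018) combined disjunction with counting. Their calculus for $\mathcal{ALCHIQ}$ is sound and complete for every strategy of creating contexts, finds all subsumptions in one run, and is polynomial on $\mathcal{ELH}$.

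Bate et al. (2016) left two challenges open: large numbers, and nominals, for which they observed that an optimal calculus has to be nondeterministic. Tena Cucala, Cuenca Grau, and Horrocks (2018; 2021) added nominals, but their calculus is not worst-case optimal for the full logic. Moreover, all these calculi for counting with disjunction translate ${\geq}n\,R.B$ using $n$ function symbols, so their bounds presuppose unary numbers. Karahroodi and Haarslev (2017) used integer programming in a consequence-based calculus for $\mathcal{SHOQ}$, which has no inverse roles.

In Section 4 we present a calculus that meets both challenges. It applies to $\mathcal{ALCHOIQ}^+$, that is, $\mathcal{ALCHOIQ}$ with self restrictions and disjoint roles. It is sound and complete for every expansion strategy. For binary numbers, and strategies that do not duplicate contexts, it has the following properties.

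- It decides non-subsumption in nondeterministic exponential time. This is optimal, and so is the bound for $\mathcal{SROIQ}$ obtained by first eliminating role chains.
- It runs in deterministic exponential time if nominals, inverse roles or at-most restrictions are absent. For a fixed normalised signature, the time is then polynomial in the number of digits. The calculus of Bate et al. (2016) can need doubly exponentially many clauses in this setting (Section 3).
- Without nominals, it makes no nondeterministic choice and takes time $2^{O(s\log s)}$ times a polynomial, where $s$ is the number of symbols after normalisation. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH).
- With the cautious strategy, it is polynomial on $\mathcal{ELH}$.

The complexity classes of these problems are known (Tobies 2001; Pratt-Hartmann 2005; Kazakov 2008). Our contribution is a consequence-based calculus that attains them, and it draws on several earlier ideas. Contexts and expansion strategies come from Simančík et al. (2014) and Bate et al. (2016). Reading number restrictions as linear inequalities goes back to Ohlbach and Koehler (1999), and Nguyen (2012) used it in an exponential-time tableau. Our counting rule is a form of theory resolution (Stickel 1985). For nominals, we use the model shape of Horrocks and Sattler (2007), the colouring and counting technique of Pratt-Hartmann (2005; 2010), and the cyclic choice of witnesses of Grädel, Kolaitis, and Vardi (1997).

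Our results are theoretical. The choice made for nominals is not goal-directed, and we do not recover the bounds of Tena Cucala et al. for $\mathcal{ELHO}$ and Horn-$\mathcal{ALCHOIQ}$.

## 2 Preliminaries

**Clauses.** We fix a finite signature of concept names and role names. An *atom* is a *concept atom* $B(x)$ or $B(y)$, or a *role atom* $S(x,y)$ or $S(y,x)$. A *clause* $\Gamma\to\Delta$ consists of two sets of atoms, a conjunctive *body* and a disjunctive *head*, written $\top$ and $\bot$ when empty. A *valuation* is a set $M$ of atoms. It satisfies $\Gamma\to\Delta$ if $\Gamma\not\subseteq M$ or $\Delta\cap M\neq\emptyset$. The *mirror image* $\alpha^-$ of a clause or valuation $\alpha$ is obtained by swapping $x$ and $y$.

A *type* is a set of concept names. For a set of atoms $M$, let $M_x=\{B\mid B(x)\in M\}$ and $M_y=\{B\mid B(y)\in M\}$. A type $\tau$ satisfies a clause if $\{B(x)\mid B\in\tau\}$ does.

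Unless stated otherwise, interpretations are *loop-free*: no role relates an element to itself. We justify this below. We write $\mathsf{tp}(a)$ for the type of an element $a$, and $\mathsf{tp}(a,b)$ for the set of atoms true under $x\mapsto a$, $y\mapsto b$.

**Ontologies.** An *ontology* $\mathcal O$ is a finite set of the following items.

- *Concept clauses* contain only atoms $B(x)$.
- *Edge clauses* have a role atom in the body. The set of edge clauses is closed under mirror images.
- *Restrictions* have the form $g_S\sqsubseteq{\geq}n_S\,S$ with $n_S\ge1$, or $g_S\sqsubseteq{\leq}n_S\,S$ with $n_S\ge0$. The concept name $g_S$ is the *guard*. The role name $S$ occurs in no other restriction, and is called *lower* in the first case and *upper* in the second.
- *Nominals* are concept names required to have exactly one instance.

A *query clause* is a concept clause over the signature. We write $\|\mathcal O\|$ for the size of $\mathcal O$ with numbers in binary, $s$ for the number of concept and role names, and $\nu$ for the number of nominals. Let $d=\max(1,\sum_S n_S)$, so that $d\le 2^{\|\mathcal O\|}$.

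**Normalisation.** A $\mathcal{SROIQ}$ ontology can be transformed in exponential time into an $\mathcal{ALCHOIQ}^+$ ontology, without changing its numbers or the entailed query clauses (Kazakov 2008; Tena Cucala et al. 2021). Assertions can be expressed using nominals. The standard structural transformation then yields the axioms of Table 1, which we translate as shown. Here $R$ may be an inverse role, $S^-(x,y)$ stands for $S(y,x)$, and the fresh concept name $L_S=L_{S^-}$ represents an $S$-loop.

*Table 1: Translating normalised axioms ($S$ and $T$ are fresh)*

| Axiom | Translation |
|---|---|
| $\sqcap_i B_i\sqsubseteq\sqcup_j B'_j$ | $\bigwedge_i B_i(x)\to\bigvee_j B'_j(x)$ |
| $B_1\sqsubseteq{\geq}n\,R.B_2$ | $B_1\sqsubseteq{\geq}n\,S$, $\;S(x,y)\to R(x,y)$, $\;S(x,y)\to B_2(y)$ |
| $\exists R.B_1\sqsubseteq B_2$ | $R(x,y)\wedge B_1(y)\to B_2(x)$ |
| $B_1\sqsubseteq{\leq}n\,R.B_2$ | $B_1\sqsubseteq{\leq}n\,T$, $\;R(x,y)\wedge B_2(y)\to T(x,y)$ |
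| $R_1\sqsubseteq R_2$ | $R_1(x,y)\to R_2(x,y)$ |
| $\mathsf{Disj}(R_1,R_2)$ | $R_1(x,y)\wedge R_2(x,y)\to\bot$ |
| $B\equiv\exists R.\mathsf{Self}$ | $B(x)\to L_R(x)$, $\;L_R(x)\to B(x)$ |
| $B\equiv\{o\}$ | $B$ is a nominal |

If there are no nominals and no self restrictions, nothing more is needed. Indeed, any model yields a loop-free one with the same types: take two copies $(a,0),(a,1)$ of each element, and let $S$ relate $(a,i)$ to $(b,1-i)$ whenever it relates $a$ to $b$.

Otherwise, for each edge clause we add the concept clause obtained by replacing $y$ with $x$, and then each $S(x,x)$ with $L_S(x)$. We also rewrite each restriction using a fresh $B'$:

- $B\sqsubseteq{\geq}n\,S$ becomes $B\sqsubseteq{\geq}(n-1)\,S$, $\;B(x)\to L_S(x)\vee B'(x)$, and $B'\sqsubseteq{\geq}n\,S$;
- $B\sqsubseteq{\leq}n\,S$ is kept, and we add $B(x)\wedge L_S(x)\to B'(x)$ and $B'\sqsubseteq{\leq}(n-1)\,S$.

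We drop restrictions ${\geq}0$ and read ${\leq}{-1}$ as $\bot$. A second restriction on $S$ is moved to a fresh role made equivalent to $S$ by two edge clauses. Deleting the loops of a model and recording them in the $L_S$ gives, with the fresh symbols interpreted accordingly, a loop-free model of the result. Restoring the recorded loops gives the converse. Hence query entailment is preserved.

**Clusters and Groups.** Join two role names if they occur in a common edge clause. The connected components are the *clusters*. For a cluster $C$, let $M|_C$ be $M$ without the role atoms whose role is outside $C$. If $M$ satisfies the edge clauses, then so does $M|_C$.

A cluster is *plain* if it has no upper role and $\mathcal O$ has no nominals. Each lower role of a plain cluster forms a *group* by itself. In any other cluster, all lower and upper roles form a single group. We write $k$ for the largest size of a group.

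A cluster is *one-way* if none of its edge clauses contains both an atom $S(x,y)$ and an atom $S'(y,x)$. The ontology is *tame* if it has no nominals, or if each cluster is one-way or has no upper role. The translations of $\mathcal{ALCHIQ}^+$, $\mathcal{ALCHOQ}^+$ and $\mathcal{ALCHOI}^+$ terminologies are tame.

**Integer Programs.** We use three facts about systems $Az=b$, $z\in\mathbb N^p$, where $A\in\{-1,0,1\}^{m\times p}$ and $b\in\mathbb Z^m$.

- **I1.** A solvable system has a solution with at most $2m\log_2(4m)$ nonzero entries (Eisenbrand and Shmonin 2006).
- **I2.** A solvable system has a solution with entries at most $p\,(m(1+\|b\|_\infty))^{2m+1}$ (Papadimitriou 1981).
- **I3.** Solvability is decidable in time $2^{O(m\log m)}$ times a polynomial in the input length (Jansen and Rohwedder 2019).

## 3 Motivation

Section 3.1 shows that naming successors is inherently expensive. Section 3.2 explains how we avoid it, and Section 3.3 describes the treatment of nominals.

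### 3.1 Why Not Equality Reasoning?

Let $\mathcal O_n$ consist of the axioms
$$B_0\sqsubseteq{\geq}n\,R.B_1,\qquad B_0\sqsubseteq{\geq}n\,R.B_2,\qquad B_0\sqsubseteq{\leq}n\,R.$$
Bate et al. (2016) introduce terms $f_1(x),\dots,f_n(x)$ and $f'_1(x),\dots,f'_n(x)$ for the first two axioms. As in their Figure 2, the third becomes $B_0(x)\wedge\bigwedge_{i\le n+1}R(x,z_i)\to\bigvee_{i<j}z_i\approx z_j$. Saturation must then describe the ways of matching the two families of terms.

**Proposition 1.** *For every term order and expansion strategy, the saturated context structure that the calculus of Bate et al. (2016) computes for $\mathcal O_n$ has at least $\binom{2n}{n+1}$ clauses in each context with core $B_0(x)$.*

Since $\mathcal O_n$ has size $O(\log n)$, this number is doubly exponential. Our calculus processes $\mathcal O_n$ in time polynomial in $\log n$.

### 3.2 Basic Notions

A context describes elements $x$ together with their predecessors $y$, and its clauses hold whenever the atoms of its *core* hold. Our clauses never mention a successor. Instead, we classify the successors by their *link*, which is the set of restricted roles leading to them, and we use one integer variable per link. Clauses derived in successor contexts exclude some links. If the remaining links cannot meet the restrictions when the atoms in $P$ are true and those in $N$ are false, we have found a consequence $P\to N$.

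Consider the following scaled variant of an example by Bate et al. (2016):
$$B_0\sqsubseteq\exists R^-.B_1,\quad B_1\sqsubseteq{\geq}n\,R.B_2,\quad B_1\sqsubseteq{\geq}n\,R.B_3,\quad B_1\sqsubseteq{\leq}2n\,R,\quad B_2\sqcap B_3\sqsubseteq\bot.$$
The first three axioms give lower roles $S_1,S_2,S_3$, and the fourth gives an upper role $T$. From a context $q$ with core $B_0(x)$, the calculus creates contexts $v_i$ with cores $S_i(y,x)$.

In $v_1$ it derives $\top\to B_1(x)$ and $\top\to T(x,y)$. In $v_2$ and $v_3$ it derives $\top\to T(y,x)$, and in $v_2$ also $S_3(y,x)\to\bot$. Only the links $\{S_2,T\}$ and $\{S_3,T\}$ remain available to $v_1$. If $S_2(x,y)$ and $S_3(x,y)$ are both false, the multiplicities of these links must satisfy
$$z_2\ge n,\qquad z_3\ge n,\qquad 1+z_2+z_3\le 2n,$$
where the $1$ accounts for the predecessor. This is impossible, so $v_1$ obtains $\top\to S_2(x,y)\vee S_3(x,y)$, and then $\top\to B_2(y)\vee B_3(y)$. The last clause excludes the only link of $q$ unless $B_2(x)$ or $B_3(x)$ holds. Thus $q$ obtains $\top\to B_2(x)\vee B_3(x)$. The length of this derivation does not depend on $n$.

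### 3.3 Extending the Framework to Nominals

Together with inverse roles and counting, nominals can confine other concepts to finitely many instances, and such elements cannot be copied into trees. We therefore split a model into a finite *base* and a forest. An element of the forest may use a base element as a successor, provided that the base element does not count it. The integer programs get additional variables for such successors, bounded by the number of base elements of each type.

A base may have to be doubly exponentially large. However, the rules inspect only the neighbourhoods that occur in it and the approximate number of elements of each type. This information has a certificate of exponential size, and that certificate is all the algorithm guesses.

## 4 Formalising the Algorithm

We now define the calculus and state its properties, and then sketch the completeness argument. The appendices contain the full proofs.

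### 4.1 Definitions

We fix an ontology $\mathcal O$ and begin with the finite part of a model.

**Definition 1.** A *base* $\mathcal G$ is a finite interpretation that satisfies the concept and edge clauses and gives each nominal exactly one instance. If $\mathcal O$ has no nominals, the only base is the empty one.

The *capacity* $\mathsf{cap}(\tau)$ is the minimum of $3d$ and the number of elements of type $\tau$. A type with positive capacity is *ground*. A ground type is *large* if its capacity is $3d$, and *small* otherwise.

Elements $a$ and $c$ are *neighbours* if $\mathsf{tp}(a,c)$ contains a role atom. The *profile* of $a$ consists of $\mathsf{tp}(a)$ and the multiset of all $\mathsf{tp}(a,c)$ with $c$ a neighbour of $a$.

A base need not satisfy the restrictions. The next definition provides a compact way of writing bases down.

**Definition 2.** A *skeleton* consists of finitely many *colours* $i$, each with a type $\tau_i$, and finitely many *stars*. A star has a colour $i$, a positive multiplicity written in binary, and a partial map $\sigma$ from the other colours to valuations. We require the following.

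- **K1.** Each $\tau_i$ satisfies the concept clauses. For a star of colour $i$, each value $M=\sigma(j)$ contains a role atom, satisfies the edge clauses, and has $M_x=\tau_i$ and $M_y=\tau_j$.
- **K2.** For all $i\ne j$ and $M$, the stars of colour $i$ with $\sigma(j)=M$ have the same total multiplicity as the stars of colour $j$ with $\sigma(i)=M^-$.
- **K3.** For each nominal, the stars whose type contains it have total multiplicity one.

For an ontology with nominals, a skeleton *describes* a base as follows. Take as many copies of each star as its multiplicity says. For all $i<j$ and $M$, use K2 to match the copies $a$ of colour $i$ having $\sigma(j)=M$ with the copies $c$ of colour $j$ having $\sigma(i)=M^-$, and set $\mathsf{tp}(a,c)=M$. No pair is matched twice, because a star has at most one entry per colour. The result is a base by K1 and K3. Its profiles and capacities can be read off the skeleton in polynomial time.

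If $\mathcal O$ is tame, a base is *admissible* if each of its elements is an instance of a nominal. Otherwise, a base is admissible if it is described by a skeleton of size at most $2^{\kappa\|\mathcal O\|}$, where $\kappa$ is the constant from Lemma 3.

Orders and redundancy limit the inferences inside a context.

**Definition 3.** The *predecessor triggers* are the atoms $B(y)$, and the atoms $T(y,x)$ with $T$ upper. A *context order* is a strict partial order $\succ$ on atoms in which all predecessor triggers are minimal. An atom in the head of a clause is *eligible* if no atom of that head is greater. We write $\Gamma\to\Delta\mathrel{\hat\in}U$ if $U$ contains a clause $\Gamma'\to\Delta'$ with $\Gamma'\subseteq\Gamma$ and $\Delta'\subseteq\Delta$.

**Definition 4.** A *context structure* $\mathcal D$ over a base $\mathcal G$ is a finite graph whose vertices are called *contexts* and whose edges $\langle u,v,S\rangle$ are labelled with lower roles. Each context $v$ has a set of atoms $\mathsf{core}_v$, a set of clauses $\mathcal S_v$, and a context order $\succ_v$. The structure may be marked as *closed*.

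For each ground type $\tau$ there is a context $v_\tau$ without incoming edges, with core $\{B(x)\mid B\in\tau\}$ and with clauses $\{\top\to B(x)\mid B\in\tau\}$. All other contexts are *ordinary*.

Whenever a context $v$ is created, we set $\mathcal S_v=\{\top\to A\mid A\in\mathsf{core}_v\}$. We next define the integer programs.

**Definition 5.** Let $u$ be a context, let $\gamma$ be a group in a cluster $C$, and let $P$ and $N$ be disjoint sets of atoms. A role $S\in\gamma$ is *active* if $g_S(x)\in P$. A *link* $\ell$ is a set of active roles that contains a lower role. Let
$$\begin{aligned}\Gamma_\ell&=\{B(y)\mid B\in P_x\}\cup\{S(y,x)\mid S\in\ell\text{ is lower}\},\\ \Delta_\ell&=\{B(y)\mid B\in N_x\}\cup\{T(y,x)\mid T\notin\ell\text{ is active and upper}\}.\end{aligned}$$
The link $\ell$ is *open* if there is no edge $\langle u,v,S\rangle$ with $S\in\ell$ and $\Gamma_\ell\to\Delta_\ell\mathrel{\hat\in}\mathcal S_v$. It *fits* a ground type $\tau$ if some valuation $E=E|_C$ satisfies the edge clauses and

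1. $P_x\subseteq E_x$, $\;N_x\cap E_x=\emptyset$, and $E_y=\tau$;
2. $\ell$ is the set of active roles $S$ with $S(x,y)\in E$; and
3. $T(y,x)\notin E$ for each upper role $T$ with $g_T\in\tau$.

Given integers $e_S$ and $r_\tau$, the *system* for $u,\gamma,P,N$ has a variable $z_\ell$ for each open link, and a variable $z_{\ell,\tau}$ whenever $\ell$ fits $\tau$. The variables range over $\mathbb N$, and the constraints are
$$e_S+\sum_{\ell\ni S}z_\ell+\sum_\tau\sum_{\ell\ni S}z_{\ell,\tau}\ \bowtie_S\ n_S\qquad\text{for each active }S,\tag{1}$$
$$\sum_\ell z_{\ell,\tau}\ \le\ r_\tau\qquad\text{for each ground }\tau.\tag{2}$$
Here $\bowtie_S$ is $\ge$ for lower roles and $\le$ for upper roles.

The number $e_S$ accounts for $S$-successors that exist already, and $r_\tau$ says how many base elements of type $\tau$ may still be used. They are chosen as follows.

**Definition 6.** A pair $(P,N)$ is a *conflict* of an ordinary context $u$ for $\gamma$ if it has one of the following forms and the corresponding system is unsolvable.

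- *Unary form.* $P\cup N$ contains only atoms $B(x)$. We set $e_S=0$ and $r_\tau=\mathsf{cap}(\tau)$.
- *Binary form.* The cluster $C$ is not plain, and $P$ contains a role atom over $C$. We set $e_S=1$ if $S$ is upper and $S(x,y)\in P$, or if $S$ is lower and $S(x,y)\notin N$; otherwise $e_S=0$. We set $r_\tau=\mathsf{cap}(\tau)-1$ if $P_y=\tau$ and $N_y$ is the complement of $\tau$; otherwise $r_\tau=\mathsf{cap}(\tau)$.

The conflict is *minimal* if no other conflict $(P',N')$ of $u$ for $\gamma$ has $P'\subseteq P$ and $N'\subseteq N$.

The *system of a base element* $a$ for $\gamma$ uses $u=v_{\mathsf{tp}(a)}$, $P=\{B(x)\mid B\in\mathsf{tp}(a)\}$ and $N=\{B(x)\mid B\notin\mathsf{tp}(a)\}$. The number $e_S$ is the number of $S$-successors of $a$ in $\mathcal G$. With $h_\tau$ the number of neighbours of $a$ of type $\tau$, we set
$$r_\tau=\begin{cases}0&\text{if }\mathsf{tp}(a)\text{ is small},\\ \mathsf{cap}(\tau)-h_\tau&\text{if }\mathsf{tp}(a)\text{ is large and }\tau\text{ is small},\\ d-h_\tau&\text{if both are large.}\end{cases}$$
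The element $a$ *fails* if its system for some group is unsolvable.

Note that these notions depend on $\mathcal G$ only through its capacities and profiles.

**Definition 7.** An *expansion strategy* is a polynomial-time function that takes a lower role $S$, a set of atoms $K$ and a context structure. It returns an ordinary context whose core is a subset of $K$. This is either an existing context, or a new one together with its core and order.

For example, the *cautious* strategy always uses the context with core $\{S(y,x)\}$, and the *eager* strategy uses the context with core $K$.

---

*Table 2: Rules of the calculus. Hyper, Count and Elim apply to ordinary contexts only. A clause $\alpha$ is added to $\mathcal S_v$ only if $\alpha\mathrel{\hat\in}\mathcal S_v$ does not yet hold, and a rule that would change nothing is not applicable.*

**Hyper.** Let $A_1\wedge\dots\wedge A_n\to\Delta$ be a clause of $\mathcal O$, or the clause $B(x)\to\bot$ for a nominal $B$. If $\Gamma_i\to\Delta_i\vee A_i\in\mathcal S_v$ with $A_i$ eligible for $1\le i\le n$, then add $\bigwedge_i\Gamma_i\to\Delta\vee\bigvee_i\Delta_i$ to $\mathcal S_v$.

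**Count.** Let $(\{A_1,\dots,A_n\},N)$ be a minimal conflict of $v$ for some group. If $\Gamma_i\to\Delta_i\vee A_i\in\mathcal S_v$ with $A_i$ eligible for $1\le i\le n$, then add $\bigwedge_i\Gamma_i\to N\vee\bigvee_i\Delta_i$ to $\mathcal S_v$.

**Elim.** If $\alpha\in\mathcal S_v$ and $\alpha\mathrel{\hat\in}\mathcal S_v\setminus\{\alpha\}$, then remove $\alpha$ from $\mathcal S_v$.

**Succ.** Let $H$ be the set of all $B$ such that $B(x)$ is eligible in a clause of $\mathcal S_u$, let $S$ be a lower role with $g_S\in H$, and let
$$\begin{aligned}K_1&=\{S(y,x)\}\cup\{B(y)\mid\top\to B(x)\in\mathcal S_u\},\\ K_2&=\{S'(y,x)\mid S'\text{ is a lower role in the group of }S,\ g_{S'}\in H\}\cup\{B(y)\mid B\in H\}.\end{aligned}$$
Suppose that no edge $\langle u,v,S\rangle$ satisfies $A\to A\mathrel{\hat\in}\mathcal S_v$ for all $A\in K_2$. Then let $v=\mathsf{strategy}(S,K_1,\mathcal D)$, create $v$ if it is new, add the edge $\langle u,v,S\rangle$, and add $A\to A$ to $\mathcal S_v$ for each $A\in K_2$.

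**Close.** If an element of $\mathcal G$ fails, then mark $\mathcal D$ as closed.

---

The clauses of ordinary contexts describe the elements outside the base, and our notion of soundness reflects this.

**Definition 8.** Let $I$ be a model of $\mathcal O$ and let $F$ be a set of its elements. A context structure is *sound* for $(I,F)$ if it is not closed and satisfies the following.

- **S1.** For each ordinary context $v$, each $\Gamma\to\Delta\in\mathcal S_v$, each element $b\notin F$ and each element $a$, the valuation $\mathsf{tp}(b,a)$ satisfies $\mathsf{core}_v\wedge\Gamma\to\Delta$.
- **S2.** For each edge $\langle u,v,S\rangle$, we have $\mathsf{core}_v\subseteq\{S(y,x)\}\cup\{B(y)\mid\top\to B(x)\mathrel{\hat\in}\mathcal S_u\}$.

The structure *confirms* a query clause $\alpha$ at a context $q$ if it is closed, or if $\alpha\mathrel{\hat\in}\mathcal S_q$ and every ground type satisfies $\alpha$.

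**Theorem 1 (Soundness).** *For each model $I$ of $\mathcal O$ there are an admissible base $\mathcal G$ and a finite set $F$ of elements of $I$ such that the ground types are exactly the types of the elements of $F$, and the following holds. For every expansion strategy, each rule of Table 2 preserves soundness for $(I,F)$ of context structures over $\mathcal G$.*

**Theorem 2 (Completeness).** *Let $\mathcal D$ be a context structure, over any base, to which no rule applies. Then $\mathcal D$ confirms a query clause $\Gamma_Q\to\Delta_Q$ at an ordinary context $q$ whenever the following conditions hold.*

- **C1.** $\mathcal O\models\Gamma_Q\to\Delta_Q$.
- **C2.** *If $A\in\Delta_Q$ and $A\succ_qA'$, then $A'\in\Delta_Q$.*
- **C3.** *$\Gamma_Q\to A\mathrel{\hat\in}\mathcal S_q$ for each $A\in\Gamma_Q$.*

These theorems yield the following algorithm, whose *branches* correspond to the choices in step A1.

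- **A1.** Choose an admissible base, represented by a skeleton if $\mathcal O$ is not tame.
- **A2.** Create the contexts $v_\tau$, and a context $q$ with core $\Gamma_Q$ and an order satisfying C2.
- **A3.** Apply the rules, in any order, until none is applicable.
- **A4.** If $\Gamma_Q\to\Delta_Q$ is not confirmed at $q$, report that it is not entailed.

By Theorem 2, no branch makes this report for an entailed query. Conversely, suppose that an element $b$ of a model $I$ violates the query, and take $\mathcal G$ and $F$ from Theorem 1. The initial structure is sound, so the final one is sound too, and in particular it is not closed. If $b\in F$, a ground type violates the query. If $b\notin F$, then S1 applied to $\mathsf{tp}(b,b)$ excludes $\Gamma_Q\to\Delta_Q\mathrel{\hat\in}\mathcal S_q$. Hence the query is entailed exactly if all branches confirm it.

The admissible bases do not depend on the query. By creating one context for each concept name in step A2, we can thus decide all atomic subsumptions with one saturation per base. Without nominals there is a single branch, $F$ is empty, and all derived clauses are consequences of $\mathcal O$ relative to their cores.

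**Theorem 3 (Complexity).** *Let numbers be coded in binary, and let the strategy create at most one ordinary context for each core.*

1. *Each branch of A1–A4 takes time $2^{O(\|\mathcal O\|)}$. Hence the algorithm decides non-entailment in nondeterministic exponential time.*
2. *If $\mathcal O$ is tame, all branches together take deterministic time $2^{O(s(\nu^2+1)+k\log k)}\cdot\|\mathcal O\|^{O(1)}$.*

The first bound matches the NExpTime-hardness of $\mathcal{ALCOIQ}$ (Tobies 2000), and the second matches the ExpTime-hardness of $\mathcal{ALC}$ (Schild 1991). After role chains are eliminated, the first bound matches the N2ExpTime-hardness of $\mathcal{SROIQ}$ (Kazakov 2008). Two further statements refine the picture for ontologies without nominals.

**Proposition 2.** *For translations of $\mathcal{ELH}$ ontologies, algorithm A1–A4 with the cautious strategy runs in polynomial time.*

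**Proposition 3.** *Unless the ETH fails, no algorithm decides query entailment for ontologies without nominals in time $2^{o(s\log s)}\cdot\|\mathcal O\|^{O(1)}$.*

### 4.2 An Outline of the Completeness Proof

Suppose that a saturated structure does not confirm the query. We build a countermodel starting from the base, adding a root for $q$ if no ground type violates the query. Each element outside the base receives a valuation by the model generation technique for ordered resolution (Bachmair and Ganzinger 2001). Because of Hyper, this valuation satisfies the clauses of $\mathcal O$. Because of Count, its systems are solvable. Close gives the same guarantee for base elements.

A solution tells us how many successors to provide. For an open link $\ell$, some successor context does not contain $\Gamma_\ell\to\Delta_\ell$ up to redundancy, which is exactly what we need to generate a child that agrees with its parent. For a fitting link, we connect the element to the base. Condition 3 of Definition 5 protects the at-most restrictions of the target, and constraint (2) lets us keep all targets distinct.

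## 5 Conclusion and Future Work

We have given a consequence-based calculus that is worst-case optimal for $\mathcal{ALCHOIQ}^+$ and $\mathcal{SROIQ}$ with numbers in binary. Its clauses contain no equalities, function symbols or numbers. On tame ontologies, the size of the numbers affects only the time spent on arithmetic.

The main open problem is to let derived clauses drive the construction of the base. This might give polynomial time for $\mathcal{ELHO}$ and deterministic exponential time for Horn-$\mathcal{ALCHOIQ}$ within the same calculus. An implementation and a treatment of datatypes are also left for future work.

## A Proof of Theorem 1

Fix a model $I$ of $\mathcal O$. For each element $b$ and each lower role $S$ with $g_S\in\mathsf{tp}(b)$, fix exactly $n_S$ many $S$-successors of $b$ and call them its *witnesses* for $S$. We say that $b$ *counts* $c$ if $T(b,c)$ holds for an upper role $T$ with $g_T\in\mathsf{tp}(b)$. The witnesses of $b$ and the elements counted by $b$ number at most $d$ in total.

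Given a set $F$, a pair $(c,b)$ is *free* if $\mathsf{tp}(c,b)=\mathsf{tp}(c',b')$ for some $c'\notin F$ and some $b'$. Condition S1 thus extends to all free pairs.

A pair $(b,c)$ is *loose* if, for each cluster $C$, some valuation $E\subseteq\mathsf{tp}(b,c)|_C$

- satisfies the edge clauses,
- contains all concept atoms and all atoms $S(x,y)$ of $\mathsf{tp}(b,c)|_C$, and
- contains no $T(y,x)$ with $T$ upper and $g_T\in\mathsf{tp}(c)$.

If $c$ does not count $b$, then $E=\mathsf{tp}(b,c)|_C$ shows that $(b,c)$ is loose.

### A.1 Extracting a Base

**Lemma 1.** *There are a finite set $F$ of elements of $I$ and a base $\mathcal G$ with domain $F$ that satisfy the following.*

- **G1.** *$F$ contains the instances of all nominals. The types of elements, and the valuations of pairs of neighbours, are the same in $\mathcal G$ as in $I$.*
- **G2.** *For each ground type $\tau$, $\mathsf{cap}(\tau)$ is the minimum of $3d$ and the number of elements of type $\tau$ in $I$.*
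- **G3.** *If $c$ is a witness of $b$, then (a) $b$ and $c$ are neighbours in $\mathcal G$; or (b) $(c,b)$ is free; or (c) $c\in F$, the pair $(b,c)$ is loose, and $b$ is not an element of $F$ of small type.*
- **G4.** *Each neighbour of $b$ in $\mathcal G$ is a witness of $b$, is counted by $b$, or has a small type.*

*If $\mathcal O$ is tame, then $\mathcal G$ is admissible.*

*Proof.* Suppose first that $\mathcal O$ is tame. Let $F$ consist of the instances of nominals, and let $\mathcal G$ be the substructure of $I$ induced by $F$. Each ground type contains a nominal, so it has one element in $I$ and is small. This gives G1, G2 and G4.

For G3, case (b) holds if $c\notin F$, and case (a) holds if $b,c\in F$. Let $c\in F$ and $b\notin F$, so $\mathcal O$ has nominals. If a cluster $C$ has no upper role, take $E=\mathsf{tp}(b,c)|_C$. Otherwise $C$ is one-way, and we also delete all atoms $S(y,x)$ from $E$. An edge clause over $C$ whose role atoms have the form $S(x,y)$ keeps its truth value, and every other edge clause has a false body. Hence $(b,c)$ is loose and case (c) holds.

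Now let $\mathcal O$ be not tame. For a valuation $M$, let
$$X_M=\{a\mid\mathsf{tp}(a,a')=M\text{ for some }a'\}.$$
Let $F$ consist of the members of all finite sets $X_M$, together with $3d$ elements of each type (all of them if there are fewer). Then $F$ is finite.

We *tie* $b,c\in F$ if $c$ is a witness of $b$, and either $c$ counts $b$ or the type of $b$ has fewer than $3d$ elements in $I$. The base $\mathcal G$ keeps the types of $I$ and all roles between tied elements, in both directions, and it has no other roles. It satisfies the edge clauses because each pair has either its valuation from $I$ or no role atom. Conditions G1, G2 and G4 hold by construction.

For G3, assume that (b) fails, and let $M=\mathsf{tp}(c,b)$. Then $c\in X_M\subseteq F$. If $b\in F$ and the two elements are not tied, then $c$ does not count $b$ and $b$ has a large type, so (c) holds.

If $b\notin F$, then $X_{M^-}$ is infinite, because it contains $b$. Each $b'\in X_{M^-}$ satisfies $\mathsf{tp}(c',b')=M$ for some $c'$ in the finite set $X_M$. Hence one $c'$ serves infinitely many $b'$. Whether $c$ counts $b$ depends only on $M$, and $c'$ counts only finitely many elements. Thus $c$ does not count $b$, and (c) holds. ∎

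### A.2 Preservation of Soundness

**Lemma 2.** *For $F$ and $\mathcal G$ as in Lemma 1, each rule preserves soundness for $(I,F)$.*

*Proof.* Let $\mathcal D$ be sound. We first show how $I$ provides solutions to systems. Consider a system with parameters $u,\gamma,P,N,e,r$, an element $b$, and a finite set of elements $Y$. Let $W$ be the set of witnesses of $b$ for the active lower roles that lie outside $Y$. Let $W'$ be the set of those $c\in W$ for which $(c,b)$ is not free. We claim that the system is solvable under the following assumptions.

1. $P_x\subseteq\mathsf{tp}(b)$ and $N_x\cap\mathsf{tp}(b)=\emptyset$. Moreover, $B\in\mathsf{tp}(b)$ whenever $\top\to B(x)\mathrel{\hat\in}\mathcal S_u$.
2. For each active $S$, the number of $S$-successors of $b$ in $Y$ is at most $e_S$ if $S$ is lower, and at least $e_S$ if $S$ is upper.
3. Each $c\in W'$ lies in $F$, and $(b,c)$ is loose.
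4. For each ground $\tau$, at most $r_\tau$ elements of $W'$ have type $\tau$.

For $c\in W$, let $\ell(c)$ be the set of active roles $S$ for which $S(b,c)$ holds. This is a link.

Let $c\in W\setminus W'$, and consider an edge $\langle u,v,S\rangle$ with $S\in\ell(c)$. By assumption 1 and S2, the valuation $\mathsf{tp}(c,b)$ contains $\mathsf{core}_v\cup\Gamma_{\ell(c)}$ and is disjoint from $\Delta_{\ell(c)}$. Since $(c,b)$ is free, S1 excludes $\Gamma_{\ell(c)}\to\Delta_{\ell(c)}\mathrel{\hat\in}\mathcal S_v$. Hence $\ell(c)$ is open. For $c\in W'$, assumptions 1 and 3 show that $\ell(c)$ fits $\mathsf{tp}(c)$.

Let $z_\ell$ be the number of elements of $W\setminus W'$ with link $\ell$, and let $z_{\ell,\tau}$ be the number of elements of $W'$ with link $\ell$ and type $\tau$. Assumption 4 gives (2). For a lower role, all $n_S$ witnesses lie in $W\cup Y$. For an upper role, $b$ has at most $n_S$ successors in the disjoint union $W\cup Y$. With assumption 2 this gives (1), and the claim is proved. We now consider the rules.

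(Hyper) For $b\notin F$, the valuation $\mathsf{tp}(b,a)$ satisfies the clauses of $\mathcal O$. By G1, it also satisfies $B(x)\to\bot$ for each nominal $B$. Hence S1 follows from the soundness of propositional hyperresolution.

(Count) By the same argument, it suffices to show that $M=\mathsf{tp}(b,a)$ satisfies $P\to N$ whenever $(P,N)$ is a conflict of $u$, $b\notin F$, and $\mathsf{core}_u\subseteq M$. Suppose instead that $P\subseteq M$ and $N\cap M=\emptyset$. Take $Y=\emptyset$ for the unary form and $Y=\{a\}$ for the binary form.

Assumption 1 follows from S1, assumption 2 from the definition of $e_S$, and assumption 3 from G3. For assumption 4, we have $|W'|\le d\le3d-1$, which suffices for large types. A small type $\tau$ has exactly $\mathsf{cap}(\tau)$ elements in $I$ by G2. If $r_\tau=\mathsf{cap}(\tau)-1$, then $a$ is one of them and $a\notin W'$. The system is therefore solvable, which contradicts the definition of a conflict.

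(Close) Let $b\in F$ and let $Y$ be the set of its neighbours in $\mathcal G$. Assumptions 1 and 2 follow from G1, and assumption 3 follows from G3. For assumption 4 there are three cases.

- If $\mathsf{tp}(b)$ is small, then $W'=\emptyset$ by G3.
- If $\mathsf{tp}(b)$ is large and $\tau$ is small, then only $\mathsf{cap}(\tau)-h_\tau$ elements of type $\tau$ lie outside $Y$.
- If both are large, then by G4 each element of type $\tau$ in $Y\cup W'$ is a witness of $b$ or is counted by $b$. Hence at most $d-h_\tau$ of them lie in $W'$.

Thus no element fails, and the rule is not applicable.

(Succ) The new clauses are tautologies or state atoms of the core. The new edge satisfies S2 because $\mathsf{core}_v\subseteq K_1$.

(Elim) Removing a clause preserves S1. Neither this rule nor any other makes a statement $\alpha\mathrel{\hat\in}\mathcal S_u$ false, so existing edges continue to satisfy S2. ∎

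### A.3 Compressing the Base

By G4, each element of $\mathcal G$ has at most $\delta=d+3d\cdot2^s$ neighbours. The next lemma follows the method of Pratt-Hartmann (2005; 2010).

**Lemma 3.** *There is a constant $\kappa$ with the following property. Let $\mathcal O$ have nominals, and let $\mathcal G$ be a base in which each element has at most $\delta$ neighbours. Then some skeleton of size at most $2^{\kappa\|\mathcal O\|}$ describes a base $\mathcal G'$ that has the same capacities as $\mathcal G$, and all of whose profiles occur in $\mathcal G$.*

*Proof.* Each element has at most $\delta^2$ other elements within distance two. A greedy colouring with $\delta^2+1$ colours therefore separates any two elements at distance at most two. Refine the colours by types, which leaves $\chi\le(\delta^2+1)2^s$ colours.

Each element $a$ determines a star, which maps the colour of each neighbour $c$ to $\mathsf{tp}(a,c)$. This is well defined because the neighbours of $a$ have distinct colours, all different from that of $a$. Give each star the number of elements that determine it as its multiplicity. Then K1 and K3 hold, and K2 holds because both sides count the same pairs.

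Now treat the multiplicities of these stars as unknowns. Impose K2 and K3. For each ground type, also require the total multiplicity of its stars to equal its capacity if the type is small, and to equal $3d$ plus a slack variable if the type is large. This system is solvable, its coefficients lie in $\{-1,0,1\}$, and its right-hand sides are at most $3d$. It has
$$m\le\chi^2\,4^s+\nu+2^s=2^{O(\|\mathcal O\|)}$$
rows. By I1, it remains solvable when restricted to some $O(m\log m)$ of its variables. By I2, the restricted system has a solution whose entries have $O(m\log(md+1))$ bits.

The stars with positive multiplicity in this solution form a skeleton. Each star has at most $\delta$ entries, so the skeleton has size $2^{O(\|\mathcal O\|)}$. The added rows preserve the capacities, and each remaining star comes from an element of $\mathcal G$. ∎

If $\mathcal O$ is tame, Theorem 1 follows from Lemmas 1 and 2. Otherwise, we keep $F$ and replace $\mathcal G$ with the admissible base $\mathcal G'$ from Lemma 3. The two bases have the same ground types, context structures and conflicts. If an element of $\mathcal G'$ fails, then so does an element of $\mathcal G$ with the same profile. Each rule application over $\mathcal G'$ is thus a rule application over $\mathcal G$, and Lemma 2 completes the proof. ∎

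## B Proof of Theorem 2

Let $\mathcal D$ be a context structure over $\mathcal G$ to which no rule applies. Assume C2 and C3, and assume that $\mathcal D$ does not confirm $\Gamma_Q\to\Delta_Q$ at $q$. In particular, $\mathcal D$ is not closed. We construct a model of $\mathcal O$ that violates the query, contradicting C1.

### B.1 Constructing a Model Fragment

**Lemma 4.** *Let $v$ be an ordinary context, and let $\Gamma$ and $\Delta$ be sets of atoms that satisfy the following.*

- **L1.** *$\Gamma\to\Delta\mathrel{\hat\in}\mathcal S_v$ does not hold.*
- **L2.** *If $A\in\Delta$ and $A\succ_vA'$, then $A'\in\Delta$.*
- **L3.** *$\Gamma\to A\mathrel{\hat\in}\mathcal S_v$ for each $A\in\Gamma$.*

*Then there is a valuation $M$ with the following properties.*

- **F1.** *$\Gamma\subseteq M$ and $\Delta\cap M=\emptyset$.*
- **F2.** *Each atom of $M$ is eligible in a clause of $\mathcal S_v$.*
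- **F3.** *$M$ satisfies the clauses of $\mathcal O$, and $M_x$ contains no nominal.*
- **F4.** *No conflict $(P,N)$ of $v$ has $P\subseteq M$ and $N\cap M=\emptyset$.*

*Proof.* By L2, the order $\succ_v$ extends to a total order in which $\Delta$ is an initial segment. Let $\mathcal H$ be the set of heads of those clauses in $\mathcal S_v$ whose body is a subset of $\Gamma$. By L1, no member of $\mathcal H$ is a subset of $\Delta$; in particular, none is empty.

Process the atoms in increasing order. Put $A$ into $M$ if some member of $\mathcal H$ has greatest atom $A$ and contains no atom already in $M$. Then every member of $\mathcal H$ meets $M$. Moreover, each $A\in M$ is eligible in a clause $\Gamma_A\to\Delta_A\vee A$ of $\mathcal S_v$ with $\Gamma_A\subseteq\Gamma$ and $\Delta_A\cap M=\emptyset$. This gives F2.

A head whose greatest atom lies in $\Delta$ is a subset of $\Delta$, so $\Delta\cap M=\emptyset$. By L3, we have $\{A\}\in\mathcal H$ for each $A\in\Gamma$, so $\Gamma\subseteq M$. This gives F1.

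Now let $P\to N$ be a clause used by Hyper, or let $(P,N)$ be a minimal conflict of $v$, and assume $P\subseteq M$. Since Hyper and Count are not applicable,
$$\bigwedge_{A\in P}\Gamma_A\to N\vee\bigvee_{A\in P}\Delta_A\ \mathrel{\hat\in}\ \mathcal S_v.$$
Some member of $\mathcal H$ is thus a subset of this head. That member meets $M$, whereas no $\Delta_A$ does, so $N$ meets $M$. This gives F3. It also gives F4, because every conflict contains a minimal one. ∎

### B.2 Unfolding the Context Structure

We construct a set of elements joined by *arcs*. Each element $t$ has a type $\tau_t$ and a context $u_t$. An arc from $t$ to $t'$ belongs to a cluster $C$, and it carries a valuation $E=E|_C$ that satisfies the edge clauses and has $E_x=\tau_t$ and $E_y=\tau_{t'}$.

We start with the elements $a$ of $\mathcal G$, with their types and the contexts $v_{\mathsf{tp}(a)}$. For each unordered pair of neighbours $a,c$ and each cluster $C$, we add one *base arc* from $a$ to $c$ carrying $\mathsf{tp}(a,c)|_C$. We split the base elements of each large type into three *layers*, numbered modulo three, with at least $d$ elements each.

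If a ground type violates the query, a base element already does so. Otherwise L1–L3 hold for $q$, $\Gamma_Q$ and $\Delta_Q$, and we add a *root* with context $q$ and the valuation given by Lemma 4. Every element $t$ outside the base has such a valuation $M_t$, and its type is $\tau_t=(M_t)_x$. By F1, the type of the root violates the query.

For each element $t$, including those created below, and each group $\gamma$ in a cluster $C$, we select a system.

- If $t$ is in the base, we take its system from Definition 6. It is solvable, since $\mathcal D$ is not closed and Close is not applicable.
- If $t$ was created as a child for the same group $\gamma$, and $C$ is not plain, we take the binary form with $P=M_t$ and $N$ the set of all other atoms. This form is available because $M_t$ contains $S(y,x)$ for a lower role $S\in\gamma$.
- Otherwise we take the unary form with $P_x=\tau_t$ and $N_x$ the complement of $\tau_t$.

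In the last two cases the system is solvable by F4. In every case $P_x=\tau_t$ and $N_x$ is its complement, so the active roles are exactly those roles of $\gamma$ whose guard is in $\tau_t$. We fix a solution and realise it as follows.

*Children.* For each open link $\ell$ we create $z_\ell$ fresh children of $t$. Choose a lower role $S\in\ell$. Each $B(x)$ with $B\in\tau_t$ is eligible in a clause of $\mathcal S_{u_t}$, by F2 or by Definition 4. Since Succ is not applicable, some edge $\langle u_t,v,S\rangle$ satisfies $A\to A\mathrel{\hat\in}\mathcal S_v$ for all $A\in K_2$, and $\Gamma_\ell\subseteq K_2$.

Hence $v$, $\Gamma_\ell$ and $\Delta_\ell$ satisfy L3. They satisfy L1 because $\ell$ is open, and L2 because $\Delta_\ell$ consists of predecessor triggers. Each child receives the context $v$ and the valuation $M$ from Lemma 4. By F1 we have $M_y=\tau_t$, so we can add a *tree arc* from $t$ to the child carrying $(M|_C)^-$.

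*Arcs into the base.* For each variable $z_{\ell,\tau}$ we add that many *back arcs* from $t$ to base elements of type $\tau$. Each carries a valuation $E$ showing that $\ell$ fits $\tau$. Constraint (2) lets us choose all targets for this solution pairwise distinct, and subject to the following conditions.

- If $t$ is in the base, no target is a neighbour of $t$. Back arcs then exist only if $\tau_t$ is large, so $t$ lies in some layer $i$. We take all targets of large type from layer $i+1$, which has at least $d-h_\tau$ suitable elements of type $\tau$.
- If the binary form was used, no target is the parent of $t$. This is possible because $r_\tau=\mathsf{cap}(\tau)-1$ when the parent has the ground type $\tau$.

Every tree arc or back arc created for a link $\ell$ has the following property, by F1 or by Definition 5.

> $(\ast)$ Its valuation contains $S(x,y)$ for each lower role $S\in\ell$, and it contains $T(x,y)$ for an active upper role $T$ only if $T\in\ell$.

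**Lemma 5.** *No arc joins an element to itself, and two elements are joined by at most one arc of each cluster, counting both directions.*

*Proof.* Base arcs and tree arcs alone clearly satisfy the claim. If there is a back arc, then $\mathcal O$ has nominals, so each cluster has at most one group. Back arcs with the same source and cluster therefore have distinct targets.

Consider a back arc whose source lies outside the base. The source is the target of no back arc. The only other arc that could join the same pair is the tree arc from its parent. If that arc has the same cluster, then the binary form was used and the parent was avoided.

Now consider a back arc whose source lies in the base, in layer $i$. Its target is not a neighbour, so no base arc joins the pair. If the target has a small type, it differs from the source and has no outgoing back arcs. Otherwise it lies in layer $i+1$, so it differs from the source, and its own targets of large type lie in layer $i+2\neq i$. ∎

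### B.3 The Completeness Claim

Let $I$ be the interpretation on the constructed elements in which $t$ has type $\tau_t$, and in which the true role atoms are exactly those carried by arcs. By Lemma 5, $I$ is loop-free.

**Lemma 6.** *$I$ is a model of $\mathcal O$.*

*Proof.* The concept clauses hold, and each nominal has exactly one instance, by Definition 1 and F3.

Consider an edge clause over a cluster $C$ whose body holds for a pair $(t,t')$. The body contains a role atom, so an arc of $C$ joins the two elements. By Lemma 5, $\mathsf{tp}(t,t')|_C$ is the valuation of this arc or its mirror image. Both satisfy the edge clauses, so the head holds.

Finally, let $S$ be a role of a group $\gamma$ in a cluster $C$, let $g_S\in\tau_t$, and consider the system selected for $t$ and $\gamma$. If $t$ is in the base, then $e_S$ is the number of its $S$-successors along base arcs. In the binary form, $e_S=1$ exactly if the tree arc from the parent makes the parent an $S$-successor of $t$. In the unary form, $e_S=0$.

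Let $S$ be lower. By $(\ast)$, each arc created for a link containing $S$ provides an $S$-successor. By Lemma 5, these successors differ from each other and from those counted by $e_S$. Hence (1) gives at least $n_S$ successors.

Let $S$ be upper. Then $C$ is not plain and $\gamma$ is its only group. If the unary form was used, the arc from the parent of $t$, if there is one, belongs to another cluster. Back arcs into $t$ give it no $S$-successor, by condition 3 of Definition 5. Thus each $S$-successor of $t$ is either counted by $e_S$ or, by $(\ast)$, reached along an arc created for a link containing $S$. Hence (1) gives at most $n_S$ successors. ∎

A base element or the root violates $\Gamma_Q\to\Delta_Q$ in $I$. This contradicts C1 and proves Theorem 2. ∎

## C Proof of Theorem 3

There are $2s$ atoms, so there are $2^{O(s)}$ clauses, cores, contexts and edges. Once $\alpha\mathrel{\hat\in}\mathcal S_v$ holds, it holds for the rest of the run. Each clause is therefore added to a context at most once and removed at most once. Each application of Succ adds an edge or a clause, and Close is applied at most once. A branch thus makes $2^{O(s)}$ rule applications.

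To find an applicable rule, we solve one system for each context, group and pair $(P,N)$, and one system for each profile and group. There are $2^{O(s)}$ systems of the first kind, and comparing the results yields the minimal conflicts. Each system is built by enumerating $2^{O(s)}$ links and valuations.

For Hyper and Count we do not enumerate tuples of premises. Instead, for $j=0,\dots,n$ we compute the set of all pairs $(\bigcup_{i\le j}\Gamma_i,\bigcup_{i\le j}\Delta_i)$ that arise from premises for $A_1,\dots,A_j$. Each such set has $2^{O(s)}$ members and is obtained from the previous one in time $2^{O(s)}$. It remains to bound the cost of the base and of solving the systems.

*Part 1.* A skeleton of the allowed size can be guessed and checked against K1–K3 in time $2^{O(\|\mathcal O\|)}$. Its profiles and capacities can be computed within the same bound. The same holds for an admissible base of a tame ontology, which has at most $\nu$ elements.

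We solve a system by dynamic programming. A state records, for each active role $S$, the left-hand side of (1) truncated at $n_S+1$. There are at most
$$\prod_S(n_S+2)=2^{O(\|\mathcal O\|)}$$
states. If some $r_\tau$ is negative, the system is unsolvable. Otherwise we start from the state given by the $e_S$. For each ground type $\tau$ we perform $r_\tau\le3d$ rounds, each of which may add one link that fits $\tau$. We then close the set of reachable states under adding open links. The system is solvable exactly if some reachable state satisfies (1). This takes time $2^{O(\|\mathcal O\|)}$.

*Part 2.* There are $2^{O(s\nu^2)}$ admissible bases up to isomorphism, each with at most $\nu$ elements. Every ground type contains a nominal, so $r_\tau\le1$. Hence there are at most $(2^k+1)^\nu=2^{O(s\nu)}$ assignments to the variables $z_{\ell,\tau}$ that satisfy (2), and we try them all. After adding slack variables, what remains is a system with at most $k$ rows, at most $2^k+k$ columns, and coefficients in $\{-1,0,1\}$. By I3, it can be solved in time $2^{O(k\log k)}\cdot\|\mathcal O\|^{O(1)}$. Multiplying these bounds gives the claim. ∎

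## D Proof of Proposition 2

The base is empty and all clusters are plain, so all groups are singletons and all conflicts are unary. Concept clauses have at most one head atom. The edge clauses have the forms
$$R(y,x)\to R'(y,x),\qquad R(y,x)\to B(x),\qquad R(y,x)\wedge B(x)\to B'(y),$$
or are mirror images of these. We show by induction that each derived clause is $\top\to\bot$, or $B(y)\to B(y)$, or $\top\to A$ with $A$ of the form $B(x)$, $B(y)$ or $R(y,x)$.

No atom $R(x,y)$ occurs in such clauses, so Hyper never uses the mirror images. It thus uses only premises $\top\to A$, and its conclusions have the required form. Succ adds only the core clause $\top\to S(y,x)$ and clauses $B(y)\to B(y)$, because $S(y,x)\to S(y,x)$ is redundant.

The system for a group $\{S\}$ is unsolvable exactly if $g_S(x)\in P$ and the link $\ell=\{S\}$ is not open. Since $\Gamma_\ell$ and $\Delta_\ell$ are disjoint, the clause responsible is $\top\to\bot$, or $\top\to B(y)$ with $B(x)\in N$. A minimal conflict therefore has the form $(\{g_S(x)\},\emptyset)$ or $(\{g_S(x)\},\{B(x)\})$, and it can be read off the clauses of the successor context. Count then derives $\top\to\bot$ or $\top\to B(x)$.

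There are at most $s+1$ contexts with $O(s)$ clauses each, and an applicable rule can be found in polynomial time. ∎

## E Proofs of Propositions 1 and 3

*Proof of Proposition 1.* In this proof, rules and redundancy are those of Bate et al. (2016). Let $q$ have core $B_0(x)$. By their Theorem 1, each clause of $\mathcal S_q$ follows from $\mathcal O_n$ and the core. Since $B_0$ is satisfiable, $\top\to\bot$ is not in $\mathcal S_q$. Their Core and Hyper rules then ensure that $\mathcal S_q$ contains $\top\to B_0(x)$, and $\top\to R(x,t)$ for each of the $2n$ terms $t$ of the form $f_i(x)$ or $f'_j(x)$.

Let $X$ be a set of $n+1$ of these terms. By their Hyper rule, the disjunction of all equalities between distinct members of $X$ is contained in $\mathcal S_q$ up to redundancy. It is not a tautology, so $\mathcal S_q$ contains a clause $\top\to\Delta_X$ whose head is a subset of it.

Let $U=\{i\mid f_i(x)\in X\}$ and $V=\{j\mid f'_j(x)\in X\}$. Both sets are nonempty, since $|U|+|V|=n+1$. Given $i\in U$ and $j\in V$, there is a permutation $\pi$ of $\{1,\dots,n\}$ with $\pi(i)=j$ that maps $U\setminus\{i\}$ onto the complement of $V$.

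Take a model in which $B_0$ has a single instance $a$, whose $R$-successors $c_1,\dots,c_n$ all belong to $B_1$ and $B_2$. Set $f_l(a)=c_{\pi(l)}$ and $f'_l(a)=c_l$ for each $l$. The only equality between distinct members of $X$ that holds at $a$ is $f_i(x)\approx f'_j(x)$, so this equality belongs to $\Delta_X$. Hence $\Delta_X$ mentions exactly the terms in $X$, and different sets $X$ give different clauses. ∎

*Proof of Proposition 3.* Knop, Pilipczuk, and Wrochna (2019, Theorem 1) proved the following. Unless the ETH fails, solvability of $Az=b$, $z\in\mathbb N^p$, cannot be decided in time $2^{o(m\log m)}$ for $A\in\{0,1\}^{m\times p}$ and $b\in\mathbb N^m$ with $p,\|b\|_\infty=O(m\log m)$.

Given such a system, take concept names $B_0,\dots,B_m$ and a role name $R$. For $1\le i\le m$, use the axioms $B_0\sqsubseteq{\leq}b_i\,R.B_i$ and, if $b_i>0$, $B_0\sqsubseteq{\geq}b_i\,R.B_i$.

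Membership in $B_1,\dots,B_m$ assigns a vector in $\{0,1\}^m$ to each element. Call a vector *allowed* if it is zero or a column of $A$. Consider the words of length at most $m$ that are not prefixes of an allowed vector, although all their proper prefixes are. There are at most $m(p+1)$ of them, and for each we add a concept clause that excludes it as a prefix. These clauses say exactly that the vector of every element is allowed.

If $B_0$ has an instance in a model, then counting its $R$-successors with each nonzero vector gives a solution of $Az=b$. Conversely, a solution gives a model with one instance of $B_0$, whose vector is zero, and with $z_j$ successors whose vector is column $j$. Hence $B_0(x)\to\bot$ is entailed exactly if the system is unsolvable.

After translation, $s\le3m+2$ and $\|\mathcal O\|$ is polynomial in $m$. An algorithm with running time $2^{o(s\log s)}\cdot\|\mathcal O\|^{O(1)}$ would therefore contradict the ETH. ∎
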